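\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\grad}{\nabla}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A characterization of the convex cones that admit\\
a second-order sequential optimality condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For nonlinear second-order cone programming, Fukuda and Okabe (2025) defined a sequential optimality condition, AKKT2, which implies the weak second-order necessary condition (WSONC) under a constraint qualification. We determine how far such a theory can be extended. We consider problems with $C^2$ data and a constraint $g(x)\in\K$, where $\K\subset\R^m$ is closed and convex. By a sequential optimality condition we mean any requirement, met by all local minimizers, that some residual vanish along a sequence converging to the point. We prove that a condition of this kind implying WSONC under nondegeneracy exists if and only if, at every point, the Clarke Jacobian of the projection onto $\K$ has a least element whose range is the lineality space of the tangent cone and which reproduces the sigma-term there. In particular, the sigma-term is forced to be a quadratic form. Whenever such a condition exists, a slack-variable form of AKKT2 is one, and it holds at the feasible limit points of an augmented Lagrangian method. The criterion is met by symmetric cones and $C^2$-cone reducible sets. It fails for the exponential cone, the power cones with exponent other than $1/2$, the $p$-order cones with $1<p<2$ in dimension at least three, the copositive cones of order at least two, and all nonsymmetric homogeneous cones.
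\end{abstract}

\section{Introduction}

The subject of this paper is the nonlinear conic programming problem
\begin{equation}\label{eq:ncp}\tag{NCP}
\begin{array}{ll}
\underset{x\in\R^n}{\mathrm{minimize}} & f(x)\\
\mathrm{subject\ to} & g(x)\in\K,
\end{array}
\end{equation}
where $f\colon\R^n\to\R$ and $g\colon\R^n\to\R^m$ are of class $C^2$. In most applications $\K$ is a cone, but we only need it to be nonempty, closed and convex. Equality constraints correspond to a factor $\{0\}$ of $\K$.

Sequential optimality conditions~\cite{AHM11} describe the points that can be approached by iterates passing tighter and tighter stopping tests. The second-order approximate-Karush-Kuhn-Tucker condition (AKKT2) was introduced for nonlinear programming in~\cite{AHRS17}. Building on~\cite{FHM}, Fukuda and Okabe~\cite{FO} defined it for second-order cones, where the curvature of $\K$ enters through the so-called sigma-term. They ask three things of such a condition: it should hold at local minimizers without a constraint qualification (CQ), it should imply the weak second-order necessary condition (WSONC) under a CQ, and algorithms should generate it. They obtain the first property under an additional assumption, and they leave its removal, as well as the extension to semidefinite and symmetric cones, for future work. The semidefinite case is studied in~\cite{LYF}, and pointwise second-order conditions for the exponential cone in~\cite{LF}.

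These works treat one cone at a time, by explicit formulas. The negative results that we know also have a limited scope: barrier methods~\cite{GT99} and augmented Lagrangian methods~\cite{AS18} may miss the basic second-order necessary condition (BSONC), which involves the whole critical cone. WSONC, which involves only a subspace, is generally regarded as the attainable substitute.

Here we ask for which sets $\K$ \emph{any} sequential optimality condition can imply WSONC, even under nondegeneracy. The stopping test may be an arbitrary function of the problem and the iterate (Definition~\ref{def:seq}). Our contributions are as follows.
\begin{itemize}
\item We give a necessary and sufficient criterion, valid for all closed convex sets (Theorem~\ref{thm:main}). The Clarke Jacobian of the projection onto $\K$ must everywhere have a least element $V_0$, the range of $V_0$ must be the lineality space of the tangent cone, and the sigma-term on this space must be the quadratic form of $V_0^\dagger-I$. Thus the matrix form that the sigma-term has in~\cite{FO} is necessary for the theory to exist.
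\item We define AKKT2 for every closed convex $\K$ and show that it holds at all local minimizers. Its points are exactly those that become limits of local minimizers after one variable and an infinitely flat perturbation are added to the problem (Theorem~\ref{thm:complete}). This is what allows us to reason about all sequential conditions at once. It also shows that none of them implies BSONC under nondegeneracy when $\K$ is a cone other than a subspace.
\item We decide the criterion for many cones used in modeling (Section~\ref{sec:cones}). A homogeneous cone satisfies it if and only if it is symmetric, so the extension proposed in~\cite{FO} is the largest possible in this class. The criterion fails for the exponential cone. On the other hand, it is strictly weaker than $C^2$-cone reducibility.
\end{itemize}

Several tools come from variational analysis. The relation between derivatives of projections and generalized quadratic forms goes back to~\cite{Roc85}, and the limits of these forms constitute Rockafellar's quadratic bundle~\cite{Roc23}. Taking closures of second-order information, and tilting a function so that its minimizer avoids a null set, are familiar from viscosity theory~\cite{CIL}.

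Section~\ref{sec:preliminaries} collects facts about curvature and projections, and Section~\ref{sec:existing} recalls the optimality conditions involved. We study AKKT2 in Section~\ref{sec:akkt2} and prove the characterization in Section~\ref{sec:main}. Section~\ref{sec:cones} treats particular cones, Section~\ref{sec:alg} gives an algorithm, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:preliminaries}

We write $\Pi$ for the Euclidean projection onto $\K$, and $T_\K(y)$ and $N_\K(y)$ for the tangent and normal cones at $y\in\K$. The lineality space of the tangent cone is
\[
\Lin(y):=T_\K(y)\cap-T_\K(y)=N_\K(y)^\perp .
\]
The pseudoinverse of a matrix $V$ is $V^\dagger$, the semidefinite order is $\succeq$, and the convex conjugate of a function $\varphi$ is $\varphi^*$.

We call $(y,\omega)$ a \emph{complementary pair} if $y\in\K$ and $-\omega\in N_\K(y)$. These pairs form a closed set. They correspond bijectively to the points $z=y-\omega$ of $\R^m$, through $y=\Pi(z)$ and $\omega=\Pi(z)-z$. The \emph{sigma-term} of the pair is
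\[
\sigma(y,\omega;v):=\liminf_{\substack{t\downarrow0,\ v'\to v\\ y+tv'\in\K}}\frac{2\inner{\omega}{v'}}{t}\in[0,+\infty].
\]
This is the second subderivative of the indicator function of $\K$~\cite[Chapter 13]{RW}. It is positively homogeneous of degree two in $v$, vanishes at $v=0$, and is infinite unless $v\in T_\K(y)$ and $\inner{\omega}{v}=0$. For $C^2$-cone reducible sets it agrees on these directions with the classical sigma-term~\cite{MMS}, and hence with that of~\cite{FO} for second-order cones; see also Remark~\ref{rem:classical}. If $c$ is a $C^2$ curve in $\K$, defined around $0$, with $c(0)=y$, then
\begin{equation}\label{eq:curve}
c'(0)\in\Lin(y)\quad\text{and}\quad \sigma(y,\omega;\pm c'(0))\le\inner{\omega}{c''(0)} .
\end{equation}

\begin{lemma}\label{lem:strict}
Let $(y,\omega)$ be a complementary pair, let $-\nu$ lie in the relative interior of $N_\K(y)$, and let $\varepsilon>0$. Then $\sigma(y,\omega+\varepsilon\nu;v)\ge\sigma(y,\omega;v)$ for all $v$, and the left-hand side is $+\infty$ if $v\notin\Lin(y)$.
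\end{lemma}

\begin{proof}
The inequality holds because $\inner{\nu}{v'}\ge0$ whenever $y+tv'\in\K$. If the left-hand side is finite, then $v\in T_\K(y)$ and $\inner{\nu}{v}=0$. The linear function $\inner{\cdot}{v}$ is then nonpositive on $N_\K(y)$ and vanishes at a relative interior point, so it vanishes on $N_\K(y)$.
\end{proof}

The projection is nonexpansive, and it is the gradient of the convex function
\[
\psi(w):=\sup_{s\in\K}\big\{\inner{w}{s}-\tfrac12\norm{s}^2\big\}.
\]
Hence it is differentiable almost everywhere, with symmetric derivatives between $0$ and $I$. We denote by $\partial_B\Pi(z)$ the set of limits of these derivatives along sequences tending to $z$, and by $\partial\Pi(z)$ its convex hull, the Clarke Jacobian. The mapping $\partial\Pi$ is upper semicontinuous with compact values, and
\begin{equation}\label{eq:mvt}
\Pi(w)-\Pi(w')\in\operatorname{conv}\big(\partial\Pi([w',w])\big)(w-w');
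\end{equation}
see~\cite[Section 2.6]{Clarke}. For a symmetric matrix $V$ with $0\preceq V\preceq I$, define
\[
q_V(v):=\sup_{h}\{2\inner{v}{h}-\inner{h}{Vh}\}-\norm v^2
=\begin{cases}\inner{v}{V^\dagger v}-\norm v^2,& v\in\im V,\\ +\infty,&\text{otherwise.}\end{cases}
\]
The first expression shows that $q_V(v)$ is lower semicontinuous in $(V,v)$ and that $q_V(v)\ge\inner{v}{(I-V)v}$. By conjugation, $q_V\le q_W$ if and only if $V\succeq W$.

\begin{lemma}\label{lem:blowup}
Let $(y,\omega)$ be a complementary pair, and put $z:=y-\omega$,
\[
Q(v):=\norm v^2+\sigma(y,\omega;v),\qquad
\psi_t(h):=\frac{\psi(z+th)-\psi(z)-t\inner yh}{t^2}.
\]
\begin{enumerate}[(a)]
\item Every sequence $t_j\downarrow0$ has a subsequence along which $\psi_t$ and $\grad\psi_t$ converge locally uniformly to a convex function $\varphi$ and its gradient. Any such $\varphi$, called a \emph{blow-up} at $z$, satisfies $\varphi(0)=0$, $\grad\varphi(0)=0$ and $Q\le2\varphi^*$.
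\item For a symmetric matrix $V$, the projection is differentiable at $z$ with derivative $V$ if and only if $\frac12\inner{h}{Vh}$ is the only blow-up. In this case, $\sigma(y,\omega;\cdot)=q_V$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maps $\grad\psi_t(h)=(\Pi(z+th)-y)/t$ are nonexpansive, and $\psi_t$ and $\grad\psi_t$ vanish at $0$. The Arzel\`a--Ascoli theorem gives the subsequences in (a) and the equivalence in (b). Substituting $s=y+tv$ in the definition of $\psi$ shows that
\[
\psi_t^*(v)=\tfrac12\norm v^2+\inner\omega v/t\quad\text{if }y+tv\in\K,
\]
and $\psi_t^*(v)=+\infty$ otherwise. If $\psi_{t_j}\to\varphi$ locally uniformly, then $\psi_{t_j}^*$ epi-converges to $\varphi^*$~\cite[Theorems 7.17 and 11.34]{RW}. By the definition of $\sigma$, it follows that $Q(v)$ is the minimum of $2\varphi^*(v)$ over all blow-ups. This proves the remaining claims.
\end{proof}

\section{Existing optimality conditions}\label{sec:existing}

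Let $L(x,\omega):=f(x)-\inner{\omega}{g(x)}$. A feasible point $x^*$ is a \emph{KKT point} with multiplier $\omega$ if $(g(x^*),\omega)$ is a complementary pair and $\grad_xL(x^*,\omega)=0$. A feasible point $x^*$ is \emph{nondegenerate} if
\[
\im Dg(x^*)+\Lin(g(x^*))=\R^m .
\]
For second-order cones, nondegeneracy is stronger than the CQ used in~\cite{FO}. Of course, an implication that fails under nondegeneracy fails under every weaker CQ.

\begin{definition}
A point $x^*$ satisfies WSONC if it is a KKT point with a multiplier $\omega$ such that
\begin{equation}\label{eq:wsonc}
d^\top\grad_x^2L(x^*,\omega)d+\sigma(g(x^*),\omega;Dg(x^*)d)\ge0
\end{equation}
for all $d$ with $Dg(x^*)d\in\Lin(g(x^*))$. It satisfies BSONC if, for every $d\in\R^n$, \eqref{eq:wsonc} holds with some multiplier.
\end{definition}

The next two facts are standard, and we include their short proofs.

\begin{lemma}\label{lem:suff}
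If $x^*$ is a KKT point with multiplier $\omega$ and \eqref{eq:wsonc} is strict for all $d\ne0$, then $x^*$ is a local minimizer.
\end{lemma}

\begin{proof}
Otherwise, there are feasible points $x^j=x^*+t_jd^j$ with $f(x^j)<f(x^*)$, $t_j\downarrow0$ and $d^j\to d\neq0$. With $v^j:=(g(x^j)-g(x^*))/t_j\to Dg(x^*)d$, we have
\[
0>f(x^j)-f(x^*)=\tfrac12t_j^2\,d^\top\grad^2_xL(x^*,\omega)d+t_j\inner\omega{v^j}+o(t_j^2).
\]
Division by $t_j^2/2$ gives a contradiction.
\end{proof}

\begin{lemma}\label{lem:mult}
A nondegenerate point $x^*$ has at most one multiplier. If $x^k\to x^*$, and $(y^k,\omega^k)$ are complementary pairs with $y^k\to g(x^*)$ and $\grad_xL(x^k,\omega^k)\to0$, then $x^*$ is a KKT point and $\omega^k$ converges to its multiplier.
\end{lemma}

\begin{proof}
The difference of two multipliers is orthogonal to both $\im Dg(x^*)$ and $\Lin(g(x^*))$, so it is zero. If $\norm{\omega^k}\to\infty$ along a subsequence, a cluster point of $\omega^k/\norm{\omega^k}$ would be a unit vector orthogonal to both spaces. Thus $\{\omega^k\}$ is bounded, and each of its cluster points is a multiplier.
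\end{proof}

To prove that no sequential condition has a given property, we need a definition of the whole class.

\begin{definition}\label{def:seq}
Consider a rule that assigns to every problem \eqref{eq:ncp} with the set $\K$, in any dimension $n$, a residual $r\colon\R^n\to[0,+\infty]$. A feasible point $x^*$ satisfies the rule if $r(x^k)\to0$ for some sequence $x^k\to x^*$. The rule is a \emph{sequential optimality condition} for $\K$ if every local minimizer of every such problem satisfies it.
\end{definition}

The residual need not be continuous or computable, and it may use any information about $f$ and $g$. Stopping tests that involve multipliers or other parameters are included by taking the infimum over them. By a diagonal argument, the points that satisfy the rule form a closed set. Therefore,
\begin{equation}\label{eq:closed}
\text{a limit of local minimizers satisfies every sequential optimality condition.}
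\end{equation}
Our negative results use only \eqref{eq:closed}. A condition whose test refers to the unknown limit point, as in~\cite{FO,LYFY}, is covered whenever the set of points that it accepts is closed.

\section{Second-order sequential optimality conditions}\label{sec:akkt2}

In~\cite{FO}, an explicit formula for the sigma-term is evaluated at $g(x^k)$, which may lie outside the cone. For a general set, we evaluate it at a slack variable $y^k\in\K$. We do not claim that the two definitions agree at degenerate points.

\begin{definition}\label{def:akkt2}
A feasible point $x^*$ satisfies AKKT2 if there are $x^k\to x^*$, complementary pairs $(y^k,\omega^k)$ and nonnegative $\delta_k\to0$ such that $y^k\to g(x^*)$, $\grad_xL(x^k,\omega^k)\to0$, and
\begin{equation}\label{eq:akkt2}
d^\top\grad^2_xL(x^k,\omega^k)d+\sigma(y^k,\omega^k;Dg(x^k)d)\ge-\delta_k\norm d^2
\end{equation}
for all $d$ with $Dg(x^k)d\in\Lin(y^k)$. The sequence is called \emph{smooth} if $\Pi$ is differentiable at every $y^k-\omega^k$ and \eqref{eq:akkt2} holds for all $d\in\R^n$.
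\end{definition}

This is a rule of the kind in Definition~\ref{def:seq}: its residual at $x$ is the infimum of $\norm{g(x)-y}+\norm{\grad_xL(x,\omega)}+\delta$ over all $(y,\omega,\delta)$ for which the required inequality holds. Constant sequences show that WSONC implies AKKT2.

For $\rho>0$ and $\hat\omega\in\R^m$, the augmented Lagrangian is
\[
L_\rho(x):=f(x)+\tfrac\rho2\operatorname{dist}^2\big(g(x)-\hat\omega/\rho,\K\big).
\]
It is of class $C^1$, and we denote its lower second directional derivative by
\[
L_\rho''(x;d):=\liminf_{t\downarrow0}\frac{2}{t^2}\big(L_\rho(x+td)-L_\rho(x)-t\inner{\grad L_\rho(x)}d\big).
\]

\begin{lemma}\label{lem:al}
Given $x$, let $w:=g(x)-\hat\omega/\rho$, $y:=\Pi(w)$ and $\omega:=\rho(y-w)$. Then $(y,\omega)$ is a complementary pair, $\grad L_\rho(x)=\grad_xL(x,\omega)$, and
\[
L_\rho''(x;d)\le d^\top\grad_x^2L(x,\omega)d+\sigma(y,\omega;Dg(x)d)\quad\text{for all }d\in\R^n.
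\]
\end{lemma}

\begin{proof}
The first two claims hold because $w-y$ belongs to $N_\K(y)$ and is the gradient of $\frac12\operatorname{dist}^2(\cdot,\K)$ at $w$. For the third, suppose that the sigma-term is finite, and take $t_j\downarrow0$ and $v^j\to Dg(x)d$ that attain it. Then $e^j:=t_jv^j-g(x+t_jd)+g(x)=o(t_j)$. Bounding the distance to $\K$ by the distance to $y+t_jv^j$, we obtain
\begin{align*}
L_\rho(x+t_jd)-L_\rho(x)&\le f(x+t_jd)-f(x)+\inner\omega{e^j}+\tfrac\rho2\norm{e^j}^2\\
&=L(x+t_jd,\omega)-L(x,\omega)+t_j\inner\omega{v^j}+o(t_j^2).
\end{align*}
A Taylor expansion of $L(\cdot,\omega)$ completes the proof.
\end{proof}

\subsection{Validity of the condition}

\begin{theorem}\label{thm:valid}
Every local minimizer of \eqref{eq:ncp} has a smooth AKKT2 sequence. In particular, AKKT2 is a sequential optimality condition for every closed convex $\K$.
\end{theorem}

\begin{proof}
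Let $x^*$ minimize $f$ over the feasible points of a closed ball $B$ centered at $x^*$, and put $f_0(x):=f(x)+\norm{x-x^*}^4$. Let $Z$ be the null set where $\Pi$ is not differentiable. The map
\[
\Theta_k(x,z):=\Big(\grad f_0(x)-Dg(x)^\top(\Pi(z)-z),\ \ \Pi(z)-z-k\big(\Pi(z)-g(x)\big)\Big)
\]
is locally Lipschitz from $\R^{n+m}$ to itself, so $\Theta_k(\R^n\times Z)$ is a null set. Choose $(a^k,\hat\omega^k)$ outside this set, with norm at most $1/k$. Let $x^k$ minimize over $B$ the function
\[
f_0(x)-\inner{a^k}{x-x^*}+\tfrac k2\operatorname{dist}^2\big(g(x)-\hat\omega^k/k,\K\big).
\]
Its value at $x^*$ tends to $f(x^*)$. Hence every cluster point of $\{x^k\}$ is feasible and has $f_0\le f(x^*)$, which gives $x^k\to x^*$.

For large $k$, the point $x^k$ is interior to $B$. Apply Lemma~\ref{lem:al} to the function above, and let $(y^k,\omega^k)$ be the resulting pair. Then $y^k\to g(x^*)$, $\grad_xL(x^k,\omega^k)\to0$, and \eqref{eq:akkt2} holds for all $d$ with $\delta_k=12\norm{x^k-x^*}^2$. Moreover, $\Theta_k(x^k,y^k-\omega^k)=(a^k,\hat\omega^k)$, so $y^k-\omega^k\notin Z$.
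\end{proof}

\begin{remark}
The additional assumption can also be removed from~\cite[Theorem 4.9]{FO} itself. Choose the points $x^k$ there as minimizers of the penalty function over $B$. The penalty term is then at most $f(x^*)-f(x^k)$, which tends to zero. This is the conclusion of~\cite[Lemma 4.5]{FO}, and it suffices for the proof of~\cite[Lemma 4.7]{FO}.
\end{remark}

\subsection{Strength of the condition}

A \emph{flat extension} of \eqref{eq:ncp} is a problem in the variables $(x,\tau)\in\R^n\times\R$ of the form
\[
\mathrm{minimize}\ \ f(x)+\inner{b(\tau)}x+c(\tau)\norm x^2\quad\mathrm{subject\ to}\ \ g(x)+u(\tau)\in\K,
\]
where $b$, $c$ and $u$ are $C^\infty$ functions that vanish at $\tau=0$ together with all their derivatives. At $(x^*,0)$, a flat extension has the same multipliers as \eqref{eq:ncp} at $x^*$. Nondegeneracy, surjectivity of the constraint Jacobian, WSONC and BSONC each hold for one problem exactly when they hold for the other.

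\begin{theorem}\label{thm:complete}
For a feasible point $x^*$ of \eqref{eq:ncp}, the following are equivalent:
\begin{enumerate}[(a)]
\item $x^*$ satisfies AKKT2;
\item $(x^*,0)$ is a limit of local minimizers of some flat extension;
\item $x^*$ has a smooth AKKT2 sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). By Lemma~\ref{lem:strict}, we may move $\omega^k$ by at most $1/k$ and enlarge $\delta_k$ so that \eqref{eq:akkt2} holds for all $d$, with $0<\delta_k\to0$. Put
\[
b^k:=-\grad_xL(x^k,\omega^k)-2\delta_kx^k,\qquad u^k:=y^k-g(x^k).
\]
By Lemma~\ref{lem:suff}, $x^k$ is a local minimizer of $f(x)+\inner{b^k}x+\delta_k\norm x^2$ subject to $g(x)+u^k\in\K$. The vectors $p^k:=(b^k,\delta_k,u^k)$ tend to zero, so after passing to a subsequence we have $\norm{p^k}\le2^{-k^2}$. Take a $C^\infty$ function $\chi$ with support in $(3/4,3/2)$ and equal to $1$ near $1$, and define
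\[
(b,c,u)(\tau):=\sum_{k\ge1}\chi(2^k\tau)\,p^k .
\]
The terms have disjoint supports, and the $j$th derivative of the $k$th term is $O(2^{jk-k^2})$. Hence the series converges with all derivatives and defines a flat extension. Its coefficients equal $p^k$ for $\tau$ near $2^{-k}$, so $(x^k,2^{-k})$ is a local minimizer. This proves (b).

Assume (b), with local minimizers $(x^j,\tau_j)\to(x^*,0)$. Then $x^j$ is a local minimizer of the problem with $\tau$ fixed at $\tau_j$. Theorem~\ref{thm:valid} provides a smooth sequence for this problem, from which we take a term with all errors below $1/j$. Removing the perturbation leaves $Dg$ unchanged. It changes $g$, $\grad_xL$ and $\grad^2_xL$ by amounts that do not depend on the multiplier and tend to zero as $j\to\infty$. This proves (c), which clearly implies (a).
\end{proof}

\begin{corollary}\label{cor:universal}
If some sequential optimality condition for $\K$ implies WSONC at all nondegenerate points, then so does AKKT2. The same is true with BSONC in place of WSONC, and with surjectivity of $Dg(x^*)$ in place of nondegeneracy.
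\end{corollary}

\begin{proof}
Given an AKKT2 point, apply the hypothesis to the flat extension of Theorem~\ref{thm:complete}(b), using \eqref{eq:closed}.
\end{proof}

For example, let $\K$ be a cone that is not a subspace, and take $g(x)=x$ and $f(x)=-\operatorname{dist}^2(x,\Lin(0))$. The origin satisfies WSONC, and hence AKKT2, but not BSONC. Thus no sequential optimality condition for $\K$ implies BSONC under nondegeneracy.

The next theorem identifies what is left of AKKT2 in the limit.

\begin{theorem}\label{thm:formula}
Suppose that $x^*$ is a KKT point with multiplier $\omega$, and that for some $V\in\partial_B\Pi(g(x^*)-\omega)$,
\begin{equation}\label{eq:formula}
d^\top\grad^2_xL(x^*,\omega)d+q_V(Dg(x^*)d)\ge0\quad\text{for all }d\in\R^n .
\end{equation}
Then $x^*$ satisfies AKKT2. The converse holds if $Dg(x^*)$ is surjective.
\end{theorem}

\begin{proof}
Take points $z^k\to g(x^*)-\omega$ at which $\Pi$ has derivatives $V_k\to V$. Let $(y^k,\omega^k)$ be the corresponding pairs, and put $x^k:=x^*$. By Lemma~\ref{lem:blowup}(b), the sigma-terms are $q_{V_k}$. If \eqref{eq:akkt2} could not be satisfied with $\delta_k\to0$, its left-hand side would stay below a negative constant along a subsequence of unit vectors $d^k\to d$. This contradicts \eqref{eq:formula}, by the lower semicontinuity of $q_V(v)$ in $(V,v)$.

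Conversely, take a smooth AKKT2 sequence. By Lemma~\ref{lem:mult}, $\omega^k$ tends to a multiplier $\omega$, and we may assume that $V_k:=D\Pi(y^k-\omega^k)\to V$. It suffices to prove \eqref{eq:formula} when $Dg(x^*)d=Vh$ for some $h$. By surjectivity, there are $d^k\to d$ with $Dg(x^k)d^k=V_kh$. Since $q_{V_k}(V_kh)=\inner h{V_kh}-\norm{V_kh}^2\to q_V(Vh)$, we can pass to the limit in \eqref{eq:akkt2}.
\end{proof}

\section{Sets that admit a second-order sequential condition}\label{sec:main}

\begin{definition}
The set $\K$ is \emph{admissible} if some sequential optimality condition for $\K$ implies WSONC at every nondegenerate point of every problem \eqref{eq:ncp}.
\end{definition}

We first prove two lemmas. The first is the main step: a sigma-term that dominates all the limiting curvatures must obey the parallelogram law.

\begin{lemma}\label{lem:para}
Let $(y,\omega)$ be a complementary pair, with $z$ and $Q$ as in Lemma~\ref{lem:blowup}. Suppose that
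\begin{equation}\label{eq:dom}
q_V(v)\le\sigma(y,\omega;v)\quad\text{for all }V\in\partial_B\Pi(z),\ v\in\Lin(y).
\end{equation}
Then every blow-up $\varphi$ at $z$ satisfies $2\varphi^*=Q$ on $\Lin(y)$. Moreover, there is a symmetric matrix $V_0$ with $0\preceq V_0\preceq V$ for all $V\in\partial\Pi(z)$, such that
\begin{equation}\label{eq:J}
\im V_0\subset\Lin(y)\quad\text{and}\quad \sigma(y,\omega;v)=q_{V_0}(v)\ \text{ for all }v\in\Lin(y).
\end{equation}
\end{lemma}

\begin{proof}
Let $R:=\{v\in\Lin(y)\mid Q(v)<\infty\}$. Fix a blow-up $\varphi$ and a nonzero $v\in R$, and put $c:=Q(v)>0$. For $V\in\partial_B\Pi(z)$, \eqref{eq:dom} says that $2\inner vh-\inner h{Vh}\le c$ for all $h$. Scaling $h$, we obtain
\[
\inner h{Vh}\ge\inner vh^2/c\quad\text{for all }h .
\]
This inequality extends to $V\in\partial\Pi(z)$. By \eqref{eq:mvt} and the upper semicontinuity of $\partial\Pi$,
\[
\inner{\Pi(w)-\Pi(w')}{w-w'}\ge\inner v{w-w'}^2/c-o(\norm{w-w'}^2)\quad\text{as }w,w'\to z .
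\]
Take $w=z+th$ and $w'=z+th'$, divide by $t^2$, and pass to the blow-up. It follows that the function
\begin{equation}\label{eq:convex}
h\mapsto\varphi(h)-\inner vh^2/(2c)
\end{equation}
has a monotone gradient, and so it is convex. We use this fact twice.

First, the function \eqref{eq:convex} and its gradient vanish at $0$, so it is nonnegative. Hence $2\varphi^*(\pm v)\le c$, and Lemma~\ref{lem:blowup}(a) gives
\begin{equation}\label{eq:even}
Q(\pm v)\le2\varphi^*(\pm v)\le c=Q(v).
\end{equation}
Therefore $R=-R$, $Q$ is even on $R$, and $2\varphi^*=Q$ on $R$. On $\Lin(y)\setminus R$ both functions are infinite. This proves the first claim.

Second, for any $h,h'$ with midpoint $\bar h$, the convexity of \eqref{eq:convex} gives
\[
\varphi(h)+\varphi(h')\ge2\varphi(\bar h)+s^2/(4c),\qquad s:=\inner v{h-h'} .
\]
Thus, for every $w\in\R^m$,
\[
\inner{w+v}h-\varphi(h)+\inner{w-v}{h'}-\varphi(h')\le2\varphi^*(w)+s-\frac{s^2}{4c}\le2\varphi^*(w)+c .
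\]
Taking the supremum over $h$ and $h'$, we get
\begin{equation}\label{eq:half}
\varphi^*(w+v)+\varphi^*(w-v)\le2\varphi^*(w)+c .
\end{equation}
In particular,
\[
Q(w+v)+Q(w-v)\le2Q(w)+2Q(v)\quad\text{for all }v,w\in R .
\]
Hence $R$ is a subspace. Applying the same inequality to $(w+v)/2$ and $(w-v)/2$ gives the reverse one. On $R$, the function $Q$ is convex, even, positively homogeneous of degree two and at least $\norm\cdot^2$. So $\sqrt Q$ is a norm that satisfies the parallelogram law, and $Q$ is a quadratic form on $R$ by the Jordan--von Neumann theorem~\cite{JvN}.

Let $V_0$ be the positive semidefinite matrix with range $R$ such that $\inner v{V_0^\dagger v}=Q(v)$ on $R$. Then $V_0\preceq I$ and \eqref{eq:J} holds. By \eqref{eq:dom}, we have $q_V\le q_{V_0}$ everywhere, that is, $V\succeq V_0$, for all $V\in\partial_B\Pi(z)$. This extends to the convex hull.
\end{proof}

For the converse direction, we use a property that plays the role of the inner semicontinuity in~\cite[Lemma 4.2]{FO}, but also controls curvature. We say that $\K$ has the \emph{transport property} at $y$ if, for every sequence of complementary pairs $(y^k,\omega^k)\to(y,\omega)$, there are, along a subsequence, linear maps $B_k\colon\Lin(y)\to\Lin(y^k)$ such that
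\[
B_kv^k\to v\quad\text{and}\quad\limsup_{k\to\infty}\sigma(y^k,\omega^k;B_kv^k)\le\sigma(y,\omega;v)
\]
whenever $v^k\to v$ in $\Lin(y)$.

\begin{lemma}\label{lem:transport}
If $x^*$ is a nondegenerate AKKT2 point and $\K$ has the transport property at $y=g(x^*)$, then $x^*$ satisfies WSONC.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mult}, $\omega^k$ tends to the multiplier of $x^*$. The linear maps $(d,v)\mapsto Dg(x^k)d-B_kv$ on $\R^n\times\Lin(y)$ converge to $(d,v)\mapsto Dg(x^*)d-v$, which is surjective by nondegeneracy. Hence each $(d,v)$ in the kernel of the limit map is a limit of points $(d^k,v^k)$ with $Dg(x^k)d^k=B_kv^k$. Inserting $d^k$ in \eqref{eq:akkt2} and taking the upper limit gives \eqref{eq:wsonc}.
\end{proof}

We can now prove the main result. Consider the following two properties of $\K$.
\begin{itemize}
\item[(J)] For every complementary pair $(y,\omega)$, the set $\partial\Pi(y-\omega)$ has a least element $V_0$ in the order $\preceq$, and $V_0$ satisfies \eqref{eq:J}.
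\item[(F)] For every complementary pair $(y,\omega)$, the sigma-term is finite on $\Lin(y)$.
\end{itemize}
Together, they say that the least element exists, that $\im V_0=\Lin(y)$, and that
\[
\sigma(y,\omega;v)=v^\top(V_0^\dagger-I)v\quad\text{for all }v\in\Lin(y).
\]

\begin{theorem}\label{thm:main}
Let $\K\subset\R^m$ be nonempty, closed and convex.
\begin{enumerate}[(a)]
\item Some sequential optimality condition for $\K$ implies WSONC at all feasible points where $Dg$ is surjective if and only if {\rm(J)} holds.
\item $\K$ is admissible if and only if {\rm(J)} and {\rm(F)} hold, and also if and only if $\K$ has the transport property at each of its points.
\end{enumerate}
When the criterion in (a) or (b) holds, AKKT2 is equivalent to WSONC at the points concerned.
\end{theorem}

\begin{proof}
(a) If (J) holds, then $q_V\le q_{V_0}$ in \eqref{eq:formula}, so AKKT2 implies WSONC by Theorem~\ref{thm:formula}.

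Conversely, suppose that some sequential condition has the stated property. By Corollary~\ref{cor:universal}, AKKT2 has it too. Fix a pair $(y,\omega)$, put $z:=y-\omega$, and take $V\in\partial_B\Pi(z)$ and $\eta>0$. Consider the problem with
\[
g(x):=y+x,\qquad f(x):=\inner\omega x+\tfrac12x^\top\big(I-(V+\eta I)^{-1}\big)x .
\]
The origin has the unique multiplier $\omega$ and satisfies \eqref{eq:formula}. It therefore satisfies AKKT2, and hence WSONC:
\[
\sigma(y,\omega;v)\ge v^\top(V+\eta I)^{-1}v-\norm v^2\quad\text{for all }v\in\Lin(y).
\]
Letting $\eta\downarrow0$, we obtain \eqref{eq:dom} at every complementary pair.

It remains to show that the matrix $V_0$ of Lemma~\ref{lem:para} belongs to $\partial\Pi(z)$. Take $\nu$ as in Lemma~\ref{lem:strict}, and let $V_\varepsilon$ be the matrix that Lemma~\ref{lem:para} gives for the pair $(y,\omega+\varepsilon\nu)$. The sigma-term of this pair is infinite outside $\Lin(y)$. By Lemmas~\ref{lem:blowup}(a) and~\ref{lem:para}, every blow-up at $z-\varepsilon\nu$ then satisfies $2\varphi^*=\norm\cdot^2+q_{V_\varepsilon}$ on all of $\R^m$, that is, $\varphi(h)=\frac12\inner h{V_\varepsilon h}$. Thus $\Pi$ is differentiable at $z-\varepsilon\nu$, with derivative $V_\varepsilon$. Lemma~\ref{lem:strict} also gives $q_{V_\varepsilon}\ge q_{V_0}$, so $V_\varepsilon\preceq V_0$. A cluster point $\bar V$ of $V_\varepsilon$ as $\varepsilon\downarrow0$ lies in $\partial_B\Pi(z)$, and hence $V_0\preceq\bar V\preceq V_0$. This proves (J).

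(b) Let $\K$ be admissible. Then (J) holds by (a). Suppose that (F) fails at $(y,\omega)$. There is then a unit vector $u\in\Lin(y)$ orthogonal to $\im V_0$, and
\begin{equation}\label{eq:u}
\sigma(y,\omega;v)=+\infty\quad\text{for all }v\in\Lin(y)\text{ with }\inner uv\ne0 .
\end{equation}
Consider the problem in $(x,\tau)\in\R^m\times\R$ with
\begin{equation}\label{eq:test}
g(x,\tau):=y+x-(1-\tau)\inner uxu,\qquad f(x,\tau):=\inner\omega x-\inner ux^2 .
\end{equation}
Since $\inner\omega u=0$, its Lagrangian at $\omega$ is $-\inner ux^2$ up to a constant, and every $(0,\tau)$ is a KKT point. The vector $v=Dg(0,\tau)(d,d_0)$ satisfies $\inner uv=\tau\inner ud$. By \eqref{eq:u}, WSONC holds at $(0,\tau)$ for $\tau\neq0$, so $(0,0)$ satisfies AKKT2. This point is nondegenerate, because $\im Dg(0,0)=u^\perp$. However, $Dg(0,0)(u,0)=0$, and the left-hand side of \eqref{eq:wsonc} in the direction $(u,0)$ is $-2$. This contradicts Corollary~\ref{cor:universal}, so (F) holds.

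Next, assume (J) and (F). Let $(y^k,\omega^k)\to(y,\omega)$ be complementary pairs, with least elements $V_k$ and $V_0$. Along a subsequence, $V_k\to V\in\partial\Pi(y-\omega)$. Then $V\succeq V_0$, and so $\im V\supset\Lin(y)$. Let $B_k$ be the restriction of $V_kV^\dagger$ to $\Lin(y)$. It takes values in $\Lin(y^k)$. If $v^k\to v$ in $\Lin(y)$, then $B_kv^k\to v$ and
\[
\sigma(y^k,\omega^k;B_kv^k)=\inner{V^\dagger v^k}{V_kV^\dagger v^k}-\norm{B_kv^k}^2\to q_V(v)\le q_{V_0}(v)=\sigma(y,\omega;v).
\]
This is the transport property. Finally, the transport property implies admissibility by Theorem~\ref{thm:valid} and Lemma~\ref{lem:transport}.

In both parts we showed that AKKT2 implies WSONC. The reverse implication always holds.
\end{proof}

\section{Particular cones}\label{sec:cones}

\subsection{Admissible sets}

Recall from~\cite{BS00} that $\K$ is \emph{$C^2$-cone reducible} at $y$ if it coincides near $y$ with $\Xi^{-1}(C)$, where $C$ is a pointed closed convex cone, $\Xi$ is of class $C^2$, $\Xi(y)=0$, and $D\Xi(y)$ is surjective. A \emph{symmetric cone} is, up to linear isomorphism, the cone of squares of a Euclidean Jordan algebra.

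\begin{lemma}\label{lem:flow}
Let $\Gamma$ be a $C^2$ map into $\R^m$, defined near $(y,0)\in\R^m\times\Lin(y)$, such that locally
\[
\Gamma(y',0)=y',\qquad D_v\Gamma(y,0)v=v,\qquad\Gamma(\Gamma(y',sv),tv)=\Gamma(y',(s+t)v),
\]
and $\Gamma(y',v)\in\K$ whenever $y'\in\K$. Then $\K$ has the transport property at $y$, and $\sigma(y,\omega;v)$ is linear in $\omega$ for each $v\in\Lin(y)$.
\end{lemma}

\begin{proof}
Put $w:=D_v^2\Gamma(y,0)[v,v]$. Differentiating the third identity in $s$ and $t$ gives $D_yD_v\Gamma(y,0)[v,v]=w$. Hence, if $y+tv'\in\K$ with $t\downarrow0$ and $v'\to v$,
\[
\K\ni\Gamma(y+tv',-tv)=y+tv'-tv-\tfrac12t^2w+o(t^2).
\]
Taking the inner product with $\omega$ gives $\sigma(y,\omega;v)\ge\inner\omega w$, and \eqref{eq:curve} gives equality. Now let $B_k:=D_v\Gamma(y^k,0)$. By \eqref{eq:curve}, $B_k$ takes values in $\Lin(y^k)$, and
\[
\sigma(y^k,\omega^k;B_kv^k)\le\inner{\omega^k}{D_v^2\Gamma(y^k,0)[v^k,v^k]}\to\inner\omega w .\qedhere
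\]
\end{proof}

\begin{theorem}\label{thm:positive}
Symmetric cones are admissible, and so are closed convex sets that are $C^2$-cone reducible at every point.
\end{theorem}

\begin{proof}
In the reducible case, $\Lin(y)=\ker D\Xi(y)$. If $P$ is the orthogonal projector onto this space, then $\Phi(y'):=(\Xi(y'),P(y'-y))$ is a local $C^2$ diffeomorphism. Apply Lemma~\ref{lem:flow} with $\Gamma(y',v):=\Phi^{-1}(\Phi(y')+(0,v))$.

In the symmetric case, let $M_a$ denote Jordan multiplication by $a$. It is self-adjoint, and $\exp(M_a)$ preserves $\K$. For $y\in\K$, the kernel of $M_y$ is a Peirce subalgebra, which is spanned by $N_\K(y)$; see~\cite{FK} for these facts. Thus $\Lin(y)=\im M_y$. Apply Lemma~\ref{lem:flow} with $\Gamma(y',v):=\exp(M_{a(v)})y'$, where $a(v):=M_y^\dagger v$.
\end{proof}

\begin{example}
An admissible set need not be reducible. Let $\K\subset\R^3$ be the epigraph of the convex function $\phi(s,u):=\sqrt{s^4+u^2}$. It is reducible except possibly at the origin. There $\Lin(0)=\R e_1$, and the complementary vectors are $\omega=(0,-\beta,\gamma)$ with $|\beta|\le\gamma$. We have
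\[
\sigma(0,\omega;\pm e_1)=2\sqrt{\gamma^2-\beta^2}.
\]
The lower bound follows from $\gamma\phi-\beta u\ge\sqrt{\gamma^2-\beta^2}\,s^2$, and the upper bound from the boundary curves $u=cs^2$, $c\in\R$. This expression is not linear in $\omega$, so $\K$ is not reducible at $0$.

To verify the transport property at $0$, let $(y^k,\omega^k)\to(0,\omega)$. If $y^k$ is zero or an interior point, we take $B_ke_1=e_1$. Otherwise, omitting the index on $s$, $u$ and $\phi$, we have $y^k=(s,u,\phi)$ and $\omega^k=\gamma_k(-2s^3/\phi,-u/\phi,1)$. Along a subsequence $s^2/\phi\to\vartheta$, and then $\sigma(0,\omega;\pm e_1)=2\gamma\vartheta$. Define
\[
c_k(t):=\begin{cases}\big(s+t,\ u,\ \phi(s+t,u)\big),&\vartheta=0,\\
\big(s+t,\ (1+t/s)^2u,\ (1+t/s)^2\phi\big),&\vartheta>0.\end{cases}
\]
These curves lie in $\K$, and $c_k'(0)\to e_1$. The number $\inner{\omega^k}{c_k''(0)}$ is at most $6\gamma_ks^2/\phi$ in the first case, and it equals $2\gamma_ks^2/\phi$ in the second. By \eqref{eq:curve}, we can take $B_ke_1:=c_k'(0)$.
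\end{example}

\subsection{Cones that are not admissible}

\begin{theorem}\label{thm:list}
\begin{enumerate}[(a)]
\item For $\ell\ge2$ and $1\le p\le\infty$, the cone $\{(x_0,\bar x)\in\R\times\R^\ell\mid x_0\ge\norm{\bar x}_p\}$ is admissible if and only if $p\notin(1,2)$.
\item For $0<\alpha<1$, the power cone $\{x\in\R^2_+\times\R\mid x_1^\alpha x_2^{1-\alpha}\ge|x_3|\}$ is admissible if and only if $\alpha=1/2$.
\item The exponential cone $\operatorname{cl}\{x\in\R^3\mid x_2>0,\ x_2e^{x_1/x_2}\le x_3\}$ and the cones of copositive matrices of order at least two violate {\rm(J)}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The cone is polyhedral for $p\in\{1,\infty\}$, and it has a $C^2$ boundary away from the origin for $2\le p<\infty$. In these cases it is reducible. For $1<p<2$, take $y=(1,e_1)$ and $\omega=(1,-e_1)$, so that $\Lin(y)=\omega^\perp$. Points of the cone near $y$ satisfy $x_0-x_1\ge c|x_2|^p$ for some $c>0$. Hence \eqref{eq:u} holds with $u=(0,e_2)$, and (F) fails.

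(b) For $\alpha=1/2$ we have a rotated second-order cone. Otherwise, we may assume that $\alpha<1/2$. Take $y=e_1$ and $\omega=e_2$, so that $\Lin(y)=\omega^\perp$. Near $y$ we have $x_2\ge c|x_3|^{1/(1-\alpha)}$, with an exponent less than $2$. Hence \eqref{eq:u} holds with $u=e_3$.

(c) Property (J) makes the sigma-term even on $\Lin(y)$. For the exponential cone, take $y=e_3$ and $\omega=e_2$. Every $v$ with $v_2>0$ is a feasible direction, so $\Lin(y)=\omega^\perp$. Since $y-te_1\in\K$ for $t\ge0$, we have $\sigma(y,\omega;-e_1)=0$. But points of $\K$ with $x_1>0$ satisfy $x_1^3\le6x_2^2x_3$, which gives $\sigma(y,\omega;e_1)=+\infty$.

For the copositive cone, take $y=e_1e_1^\top$, $\omega=e_2e_2^\top$ and $v=e_1e_2^\top+e_2e_1^\top$. The curve $(e_1+te_2)(e_1+te_2)^\top$ shows that $v\in\Lin(y)$. Since $y+tv\in\K$ for $t\ge0$, we have $\sigma(y,\omega;v)=0$. A copositive matrix $X$ with $X_{12}<0$ satisfies $X_{11}X_{22}\ge X_{12}^2$, so $\sigma(y,\omega;-v)=2$.
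\end{proof}

We now turn to \emph{homogeneous cones}, that is, pointed closed convex cones with nonempty interior on which the linear automorphisms of the cone act transitively. The obstructions are the Vinberg cone and its dual. In coordinates $(a,b,c,\alpha,\beta)$, they are
\[
\mathcal V_1:=\left\{\begin{pmatrix}a&\alpha\\ \alpha&b\end{pmatrix}\succeq0,\ \begin{pmatrix}a&\beta\\ \beta&c\end{pmatrix}\succeq0\right\},\qquad
\mathcal V_2:=\left\{\begin{pmatrix}a&\alpha&\beta\\ \alpha&b&0\\ \beta&0&c\end{pmatrix}\succeq0\right\}.
\]
A cone $\mathcal V$ is a \emph{retract} of a cone $\K$ if there are linear maps $\iota$ and $\pi$ such that $\pi\circ\iota$ is the identity, $\iota(\mathcal V)\subset\K$ and $\pi(\K)\subset\mathcal V$.

\begin{lemma}\label{lem:retract}
A closed convex cone that has $\mathcal V_1$ or $\mathcal V_2$ as a retract violates {\rm(J)}.
\end{lemma}

\begin{proof}
Let $v=(0,0,0,\alpha,\beta)$. In $\mathcal V_1$, take $y=(0,1,1,0,0)$ and $\omega=(1,0,0,0,0)$. The inequalities $ab\ge\alpha^2$ and $ac\ge\beta^2$, together with the parabola $(t^2\max\{\alpha^2,\beta^2\},1,1,t\alpha,t\beta)$, give $v\in\Lin(y)$ and
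\[
\sigma(y,\omega;v)=2\max\{\alpha^2,\beta^2\}.
\]
In $\mathcal V_2$, take $y=(1,0,0,0,0)$ and $\omega=(0,1,1,0,0)$, and put $s:=|\alpha|+|\beta|$. The Schur complement and the Cauchy--Schwarz inequality show that $a(b+c)\ge(|\alpha|+|\beta|)^2$ on $\mathcal V_2$. Together with the parabola $(1,t^2|\alpha|s,t^2|\beta|s,t\alpha,t\beta)$, this gives $v\in\Lin(y)$ and
\[
\sigma(y,\omega;v)=2(|\alpha|+|\beta|)^2 .
\]
For a retract, $(\iota y,\pi^\top\omega)$ is a complementary pair of $\K$, and $\iota v\in\Lin(\iota y)$. Mapping feasible sequences by $\iota$ and by $\pi$ shows that the sigma-term of this pair at $\iota v$ equals $\sigma(y,\omega;v)$. It is thus finite but not quadratic on a plane in $\Lin(\iota y)$, which contradicts \eqref{eq:J}.
\end{proof}

\begin{theorem}\label{thm:homog}
For a homogeneous cone, admissibility, property {\rm(J)} and symmetry are equivalent.
\end{theorem}

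\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:positive} and Lemma~\ref{lem:retract}, it suffices to show that a homogeneous cone is symmetric if it has neither $\mathcal V_1$ nor $\mathcal V_2$ as a retract.

We use Vinberg's description~\cite{Vin63}, in the notation of~\cite[Section 2.1]{GIL}. Up to linear isomorphism, $\K$ is the set of products $tt^*$ in a T-algebra $\A=\bigoplus_{i,j=1}^r\A_{ij}$, where $t$ is upper triangular with nonnegative diagonal. The blocks multiply like matrix entries, $\A_{ij}^*=\A_{ji}$, and $\A_{ii}=\R e_i$, where $e_i$ acts as a unit. The blocks are orthogonal for an inner product that satisfies $\inner{\xi\eta}\zeta=\inner\xi{\zeta\eta^*}$, and $\eta\eta^*=\norm\eta^2e_j$ for $\eta\in\A_{jl}$. Finally,
\begin{equation}\label{eq:assoc}
\xi(t_{jl}t_{kl}^*)=(\xi t_{jl})t_{kl}^*\quad\text{for }t\in\A,\ \xi\in\A_{ij},\ i\le j\le l,\ k\le l .
\end{equation}
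Taking $k=j$ gives $\norm{\xi t_{jl}}=\norm\xi\norm{t_{jl}}$. Put $n_{ij}:=\dim\A_{ij}$. For $i<j<k$, it follows that
\begin{equation}\label{eq:dims}
n_{ij}>0\ \Rightarrow\ n_{jk}\le n_{ik},\qquad\quad n_{jk}>0\ \Rightarrow\ n_{ij}\le n_{ik}.
\end{equation}
Let $x=tt^*$, let $t_i:=\sum_lt_{il}$ be the $i$th row of $t$, and identify $x_{ii}$ with a real number. For a unit vector $\xi\in\A_{ij}$ with $i<j$, we have
\begin{equation}\label{eq:gram}
x_{ii}=\norm{t_i}^2,\qquad x_{jj}=\norm{\xi t_j}^2,\qquad\inner{x_{ij}}\xi=\inner{t_i}{\xi t_j}.
\end{equation}
We claim that both inequalities in \eqref{eq:dims} are equalities.

Suppose that $n_{ij}>0$ and $n_{jk}<n_{ik}$. Choose unit vectors $\xi\in\A_{ij}$ and $\eta\in\A_{ik}$ with $\eta\perp\xi\A_{jk}$, and define
\begin{align*}
\pi(x)&:=(x_{ii},x_{jj},x_{kk},\inner{x_{ij}}\xi,\inner{x_{ik}}\eta),\\
\iota(a,b,c,\alpha,\beta)&:=ae_i+be_j+ce_k+\alpha(\xi+\xi^*)+\beta(\eta+\eta^*).
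\end{align*}
By \eqref{eq:assoc}, $\inner{\eta t_k}{\xi t_j}=\sum_{l\ge k}\inner\eta{\xi(t_{jl}t_{kl}^*)}=0$. Hence, by \eqref{eq:gram}, $\pi(x)$ lists the entries of the Gram matrix of $t_i$, $\xi t_j$ and $\eta t_k$, and it lies in $\mathcal V_2$. Also, $\iota$ maps an interior point of $\mathcal V_2$ to $tt^*$, where
\[
t=\sqrt{a-\alpha^2/b-\beta^2/c}\;e_i+\sqrt b\,e_j+\sqrt c\,e_k+\alpha\xi/\sqrt b+\beta\eta/\sqrt c .
\]
So $\mathcal V_2$ is a retract, contrary to our assumption.

Suppose that $n_{jk}>0$ and $n_{ij}<n_{ik}$. Choose unit vectors $\zeta\in\A_{jk}$ and $\eta\in\A_{ik}$ with $\eta\perp\A_{ij}\zeta$, that is, $\eta\zeta^*=0$. Define
\begin{align*}
\pi(x)&:=(x_{kk},x_{ii},x_{jj},\inner{x_{ik}}\eta,\inner{x_{jk}}\zeta),\\
\iota(a,b,c,\alpha,\beta)&:=ae_k+be_i+ce_j+\alpha(\eta+\eta^*)+\beta(\zeta+\zeta^*).
\end{align*}
Then $\pi(\K)\subset\mathcal V_1$ by \eqref{eq:gram}, and $\iota$ maps an interior point of $\mathcal V_1$ to $tt^*$, where
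\[
t=\sqrt{b-\alpha^2/a}\;e_i+\sqrt{c-\beta^2/a}\;e_j+\sqrt a\,e_k+(\alpha\eta+\beta\zeta)/\sqrt a .
\]
So $\mathcal V_1$ is a retract, which is again a contradiction. This proves the claim.

Consequently, if two of the numbers $n_{ij},n_{ik},n_{jk}$ are positive, then all three are equal. The indices therefore split into classes such that $n_{ij}$, $i<j$, is a positive constant within each class and is zero between classes. The cone $\K$ is the product of the cones of these classes. By Vinberg's criterion~\cite{Vin65}, an irreducible homogeneous cone whose off-diagonal blocks all have the same dimension is symmetric. Hence $\K$ is symmetric.
\end{proof}

Lemma~\ref{lem:retract} also settles the case of positive semidefinite matrices with a prescribed sparsity graph. If the graph is a disjoint union of cliques, the cone is symmetric. Otherwise, the graph has an induced path on three vertices, and the corresponding principal submatrix exhibits $\mathcal V_2$ as a retract.

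\begin{remark}\label{rem:classical}
The negative results of this subsection remain true if WSONC is written with the classical sigma-term $\hat\sigma(v)$, the infimum of $\inner\omega\cdot$ over the second-order tangent set in the direction $v$. Indeed, Corollary~\ref{cor:universal} is unaffected, so a sequential condition implying this form of WSONC would give \eqref{eq:dom} with $\hat\sigma$ in place of $\sigma$. The arguments for \eqref{eq:even} and \eqref{eq:half}, with $c=\norm v^2+\hat\sigma(v)$, then give
\[
\sigma(-v)\le\hat\sigma(v),\qquad\sigma(w+v)+\sigma(w-v)\le2\hat\sigma(w)+2\hat\sigma(v)\qquad\text{for }v,w\in\Lin(y).
\]
The finite values in Theorem~\ref{thm:list}(c) and Lemma~\ref{lem:retract} are attained along parabolas, so they violate one of these inequalities. In Theorem~\ref{thm:list}(a) and (b), problem \eqref{eq:test} applies, and its violating direction lies in the kernel of $Dg$, where both sigma-terms vanish.
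\end{remark}

\subsection{Numerical example}

The obstruction can occur with a quadratic objective and without any extension. Take $\K=\mathcal V_1$, $g(x)=x$ and
\[
f(a,b,c,\alpha,\beta):=P_1+P_2+(b-c)^2-(\alpha-\beta)^2,
\]
where $P_1:=ab-\alpha^2$ and $P_2:=ac-\beta^2$ are nonnegative on $\K$. For $0<s\le1$, the point $x(s):=(s^2,1,1,s,s)$ is a local minimizer with value $0$. Indeed, $\alpha^2-\beta^2=a(b-c)-P_1+P_2$, so feasible points near $x(s)$ satisfy
\[
(\alpha-\beta)^2\le\frac{2a^2(b-c)^2+2(P_1+P_2)^2}{(\alpha+\beta)^2}\le(b-c)^2+P_1+P_2 .
\]
By \eqref{eq:closed}, $x(0)$ satisfies every sequential optimality condition. It is a nondegenerate KKT point with strict complementarity. However, $f=-4t^2$ along the feasible curve $(t^2,1,1,t,-t)$, $t\in\R$, so WSONC fails by \eqref{eq:curve}.

The same argument applies when $\mathcal V_1$ is written as two linear second-order cone constraints, which have a Slater point. Hence, in the setting of~\cite{FO}, no sequential optimality condition implies WSONC under linearity of the constraints and Robinson's CQ alone. The geometry resembles that of the nonsmooth saddle points without an active manifold discussed in~\cite{DD}.

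\section{An algorithm that generates AKKT2 sequences}\label{sec:alg}

The safeguarded augmented Lagrangian method of~\cite{AHRS17,FO} extends to every closed convex $\K$. Fix $\rho_1>0$, $\gamma>1$, $\theta\in(0,1)$ and $\epsilon_k\downarrow0$. At iteration $k$, choose $\hat\omega^k$ in a fixed bounded set, and let $w^k$, $y^k$ and $\omega^k$ be associated with $x^k$, $\rho_k$ and $\hat\omega^k$ as in Lemma~\ref{lem:al}.
\begin{enumerate}[Step 1.]
\item Find $x^k$ with $\norm{\grad L_{\rho_k}(x^k)}\le\epsilon_k$ such that either $L_{\rho_k}''(x^k;d)\ge-\epsilon_k\norm d^2$ for all $d$, or
\begin{equation}\label{eq:matrix}
\grad_x^2L(x^k,\omega^k)+\rho_kDg(x^k)^\top(I-V)Dg(x^k)+\epsilon_kI\succeq0
\end{equation}
for some $V\in\partial_B\Pi(w^k)$.
\item If $k=1$ or $\norm{g(x^k)-y^k}\le\theta\norm{g(x^{k-1})-y^{k-1}}$, set $\rho_{k+1}:=\rho_k$. Otherwise, set $\rho_{k+1}:=\gamma\rho_k$.
\end{enumerate}
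Any local minimizer of $L_{\rho_k}$ passes the test in Step~1.

\begin{theorem}
Every feasible accumulation point $x^*$ of a sequence generated by this method satisfies AKKT2. If, in addition, $\K$ is admissible and $x^*$ is nondegenerate, then $x^*$ satisfies WSONC.
\end{theorem}

\begin{proof}
Consider a subsequence with $x^k\to x^*$. If $\{\rho_k\}$ is bounded, Step~2 gives $g(x^k)-y^k\to0$. Otherwise, $w^k\to g(x^*)\in\K$. In both cases $y^k\to g(x^*)$. Lemma~\ref{lem:al} gives $\grad_xL(x^k,\omega^k)\to0$, and it gives \eqref{eq:akkt2} whenever the first alternative of Step~1 holds.

If \eqref{eq:matrix} holds instead, take a point $w'$ near $w^k$ at which $\Pi$ has a derivative $V'$ near $V$. Put $y':=\Pi(w')$ and $\omega':=\rho_k(y'-w')$. By Lemma~\ref{lem:blowup}(b),
\[
\sigma(y',\omega';v)=\rho_kq_{V'}(v)\ge\rho_k\inner v{(I-V')v}\quad\text{for all }v .
\]
If $w'$ and $V'$ are close enough, the pair $(y',\omega')$ can replace $(y^k,\omega^k)$ with additional errors at most $1/k$, and it satisfies \eqref{eq:akkt2}. The last claim follows from Theorem~\ref{thm:main}.
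\end{proof}

\section{Conclusion}\label{sec:conclusion}

We characterized the closed convex sets for which a sequential optimality condition, in the sense of Definition~\ref{def:seq}, can imply WSONC under nondegeneracy. For these sets, AKKT2 holds at all local minimizers, implies WSONC at nondegenerate points, and is generated by an augmented Lagrangian method. For the other sets, no choice of residual recovers WSONC, and Theorem~\ref{thm:formula} describes what AKKT2 still guarantees when the constraint Jacobian is surjective.

The negative results concern guarantees that follow from a stopping test accepting all local minimizers. They do not exclude methods that may move away from some local minimizers. It would be interesting to know whether efficient methods of that kind can reach WSONC points for the exponential and power cones.

\end{document}
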